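# How Much Noise Does Early Dropping Fit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Early dropping accelerates forward-backward selection and is also meant to limit false selections. Its known guarantee, about $\alpha p$ false selections among $p$ noise variables at level $\alpha$, says nothing once $\alpha p$ exceeds the sample size $n$. We determine what happens when $p/n\to\infty$, for least squares with Gaussian noise variables. Each run divides the residual degrees of freedom by a factor of order $(\log(p/n))^{1/\nu}$, and the residual sum of squares by $(p/n)^{2/\nu+o(1)}$. Here $\nu$ is the degree of the Hermite function whose largest zero is the critical value of the test. The backward phase changes neither exponent. The speed-up over standard forward-backward selection is asymptotic to an explicit multiple of $\log(p/n)$. The same exponent governs a class of problems with relevant variables, where a sufficiently good true fit lets one run avoid all false selections without any correction of $\alpha$.

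## 1 Introduction

Forward selection builds a regression model by repeatedly adding the most significant variable. Every variable is tested again at every step, so the method is slow and gives irrelevant variables many chances to enter. Borboudakis and Tsamardinos (2017) address both problems with **Forward-Backward selection with Early Dropping** (FBED$^K$). A variable that fails a test is set aside until the current run ends, and $K$ additional runs are allowed.

They observe that FBED$^0$ selects at most about $\alpha p$ of $p$ irrelevant variables, because the others fail their first test. In their simulation, which has $p\le n$, the count is smaller still. However, the algorithm is intended for $p\gg n$. On three of their twelve datasets, $\alpha p$ exceeds $n$ at $\alpha=0.05$. This leaves a basic question: *how many noise variables does early dropping select in high dimensions, and how well do they appear to fit?*

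Earlier work on spurious fit concerns other procedures or smaller models. Freedman (1983) analyzed a single screening step with $p<n$. Fan, Shao and Zhou (2018) approximated the distribution of the best spurious correlation of $s$ variables, for $s\log(pn)=o(n^{1/7})$. Su (2018) located the first false selection of forward selection and the LASSO. We know of no analysis of the false selections of early dropping beyond the $\alpha p$ bound.

We use three existing ideas. Fletcher and Rangan (2012) showed that, while orthogonal matching pursuit selects only correct variables, the correlations of an incorrect one are samples of a normalized Brownian motion. The unexamined components of Gaussian noise variables remain rotationally invariant during forward selection; see Koka et al. (2026). Finally, zeros of special functions give the exponents for Brownian motion to avoid a square-root boundary (Breiman, 1967; Sato, 1977; Uchiyama, 1980). The new difficulty is that the noise variables themselves drive the process, for nearly $n$ steps.

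In Section 3 we determine (a) the residual degrees of freedom and residual sum of squares after the forward phase, up to constant factors, (b) their exponents after the backward phase, and (c) the number of tests, with its leading constant. We then count false selections in the presence of relevant variables.

## 2 Notation and Preliminaries

The outcome is a fixed nonzero vector $y\in\mathbb R^n$. The **noise variables** $x_1,\dots,x_p$ are independent $N(0,I_n)$ vectors. Sets of variables are written in bold. We write $\mathrm{RSS}(\mathbf S)$ for the residual sum of squares of $y$ on $\mathbf S$, and $1-R^2(\mathbf S)=\mathrm{RSS}(\mathbf S)/\|y\|^2$. Including an intercept replaces $n$ by $n-1$.

Throughout, $\alpha\in(0,0.3]$ and $K$ are fixed, and
$$n\to\infty,\qquad L:=\log(p/n)\to\infty,\qquad \log p=n^{o(1)}.$$
"With high probability" (whp) means with probability tending to one. The letters $c,C$ denote positive constants that may depend on $\alpha$ and $K$, and $a\asymp b$ means $cb\le a\le Cb$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

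### 2.1 Statistical Tests

Let $m=n-|\mathbf S|$ be the residual **degrees of freedom**, and let $r_j$ be the sample partial correlation of $x_j$ and $y$ given $\mathbf S$. We call $Z_j=\sqrt m\,r_j$ the **statistic** of $x_j$. The usual $F$-test at level $\alpha$ rejects when $|Z_j|>z_m$, where
$$z_m=z+O(1/m),\qquad z=\bar\Phi^{-1}(\alpha/2).$$
Both $z$ and $z_m$ exceed 1. Selecting $x_j$ multiplies the RSS by $1-r_j^2$.

### 2.2 Stepwise Selection with Early Dropping

An **iteration** tests every candidate given the selected set, drops those that are not significant, and selects the most significant remaining one, if any. A **run** starts with all unselected variables as candidates and ends at an iteration that leaves nothing to select. The **forward phase** of FBED$^K$ consists of $K+1$ runs, and stops earlier if a run selects nothing.

Standard forward-backward selection (FBS) never drops a candidate. All forward phases stop if $n-1$ variables have been selected. The **backward phase** then repeatedly removes the selected variable that is least significant given the others, until all are significant.

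### 2.3 The Ornstein–Uhlenbeck Process and the Hermite Exponent

Let $U$ be the stationary Ornstein–Uhlenbeck (OU) process $dU=-\frac12U\,dt+dW$, whose covariance is $e^{-|t-t'|/2}$. Put $T_w=\inf\{t\ge0:|U(t)|\le w\}$.

Let $\nu(w)$ be the lowest Dirichlet eigenvalue of $-\partial_x^2+x\partial_x$ on $(w,\infty)$ with weight $\varphi$. It is a smooth increasing function of $w$. The eigenfunction is the Hermite function $h(x)=e^{x^2/4}D_{\nu(w)}(x)$, where $D_\nu$ is the parabolic cylinder function. It satisfies
$$h''-xh'+\nu(w)h=0,\qquad h(w)=0,\qquad h>0\text{ on }(w,\infty),\qquad h(x)\sim x^{\nu(w)}.$$
The polynomials $x^2-1$ and $x^3-3x$ show that $\nu(1)=2$ and $\nu(\sqrt3)=3$. We set
$$\nu=\nu(z),\qquad \lambda=\nu/2>1.$$

## 3 Early Dropping on Noise Variables

### 3.1 The Mechanism

We begin with a heuristic account; the proofs are in Appendix A. Measure time by $\tau=-\log(1-R^2)$. On this clock the statistics move like independent OU processes, and each is dropped on entering $[-z,z]$. About $pe^{-\lambda\tau}$ candidates therefore remain at time $\tau$.

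Write this number as $me^{\ell}$. The algorithm consumes candidates on the scale of $m$, so those it selects have $Z^2\approx2\ell$. Each selection uses one degree of freedom and takes time $2\ell/m$. Since $d\ell/d\tau\approx-\lambda$, we get $d\log m/d\ell\approx1/(\nu\ell)$. Thus $m$ is proportional to $\ell^{1/\nu}$ as $\ell$ falls from $L$ to a constant, at which point the candidates run out.

### 3.2 Comparing FBED$^K$ and FBS

In this subsection all variables are noise.

#### 3.2.1 Multiple Testing

**Theorem 1.** *Let $\mathbf F$ be the set selected by the forward phase of FBED$^K$. With high probability,*
$$n-|\mathbf F|\asymp nL^{-(K+1)/\nu},\qquad 1-R^2(\mathbf F)\asymp\Big(\frac np\Big)^{2(K+1)/\nu}L^{-(K+1)(K+2)/\nu^2}.$$
*The forward phases of FBS and FBED$^\infty$ select $n-1$ variables whp.*

**Proof.** See Appendix A.

Early dropping therefore stops short of saturation, but it still selects $(1-o(1))n$ variables. The backward phase does not repair this.

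**Theorem 2.** *With high probability, the backward phase of FBED$^K$ removes at most $C(\log L)^{1/\nu}(n-|\mathbf F|)$ variables and multiplies the RSS by at most $(\log L)^C$. In particular, the output $\mathbf S$ satisfies*
$$|\mathbf S|=n\big(1-L^{-(K+1)/\nu+o(1)}\big),\qquad 1-R^2(\mathbf S)=(n/p)^{2(K+1)/\nu+o(1)}.$$

**Proof.** See Appendix A.

#### 3.2.2 Computational Speed

**Theorem 3.** *With high probability, FBS performs $(1+o(1))np$ tests and FBED$^K$ performs $(\kappa+o(1))\,np/L$ tests, where*
$$\kappa=2\int_z^\infty\frac{\bar\Phi(x)^2}{\varphi(x)}\,dx.$$

**Proof.** See Appendix A.

The speed-up is asymptotically $L/\kappa$ for every fixed $K$. Additional runs cost almost nothing, yet each adds as much to the exponent of $n/p$ as the first.

### 3.3 Adding Relevant Variables

We now add fixed **signal variables** that enter before any noise variable, each explaining a small share of the current residual.

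**Assumption S.** *There are $s\le n/2$ signal variables. One run on these variables alone selects all of them, with squared partial correlations between $5\log p/(n-s)$ and $n^{-1/10}$.*

Let $\rho$ be the value of $1-R^2$ for the signal variables.

**Theorem 4.** *Under Assumption S, put $N=p\rho^{\nu/2}$. The following hold whp for the forward phase of FBED$^0$.*

*(a) If $N\to0$, it selects no noise variable.*

*(b) If $N\to\infty$ and $N=o(n)$, it selects $\asymp N$ noise variables.*

*(c) If $\log(N/n)\ge cL$ for a fixed $c>0$, both estimates of Theorem 1 hold with $K=0$, with constants that also depend on $c$.*

*In cases (a) and (b), the forward phase of FBED$^1$ leaves only $\asymp nL^{-1/\nu}$ degrees of freedom.*

**Proof.** See Appendix A.

Selecting signal advances the clock, and noise variables are dropped in the meantime. Early dropping thus corrects for multiplicity by a factor of order $\rho^{\nu/2}$. A second run discards this correction. In case (c), the final value of $1-R^2$ has the same order as on pure noise.

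## 4 Discussion

The table gives approximate values of the constants, obtained by interpolating between zeros of Hermite polynomials and by numerical integration.

| $\alpha$ | $z$ | $\nu$ | $2/\nu$ | $1/\kappa$ |
|---|---|---|---|---|
| 0.1 | 1.64 | 2.87 | 0.70 | 56 |
| 0.05 | 1.96 | 3.36 | 0.60 | 140 |
| 0.01 | 2.58 | 4.45 | 0.45 | 990 |
| 0.001 | 3.29 | 5.92 | 0.34 | 14,000 |

To illustrate Theorem 4, take the coordinate vectors $e_1,\dots,e_s$ as signal variables, with $s=\lfloor n^{9/10}\rfloor$ and $y=e_1+\dots+e_s+n^{1/20}e_{s+1}$. Then $\rho\sim n^{-4/5}$, and at $\alpha=0.05$ we have $N\approx pn^{-1.34}$. For $p=n^{1.3}$, FBED$^0$ returns exactly the signal variables whp, although far more than $n$ noise variables pass their first test. One additional run selects $(1-o(1))n$ noise variables.

The results have limits. They concern the $F$-test and independent Gaussian noise, so they do not cover the logistic tests in the original experiments. Since $L^{-1/\nu}$ decays very slowly, the selected fraction of $n$ need not be close to one at practical sizes. We have not determined the constants in Theorem 1, or whether the factor $(\log L)^{1/\nu}$ in Theorem 2 is needed.

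## 5 Conclusion

We showed that one exponent, determined by the significance level, governs the false selections of early dropping in high dimensions. On pure noise, each run reduces the RSS by a power of $p/n$, and the backward phase leaves that power unchanged. Under Assumption S, a first run avoids false selections when $1-R^2$ for the signal is $o(p^{-2/\nu})$, whereas a second run does not.

## Appendix A. Proofs

We first prove three lemmas, and then the theorems.

**Lemma 5.** *Let $w\in[1,z+1]$ and $\lambda_w=\nu(w)/2$. Uniformly in $w$, for $b\ge1$ and $0\le u\le t$:*

*(i) $q_t(x):=P(T_w>t\mid U(0)=x)\le C(1+|x|)^Ce^{-\lambda_wt}$.*

*(ii) $P(T_w>t,\ |U(t)|>b)\ge\exp(-\lambda_wt-b^2/2-Cb)$.*

*(iii) $P(T_w>t,\ \max_{[u,u+2]}|U|>b)\le\exp(-\lambda_wt-b^2/2+Cb)$.*

**Proof.** By symmetry, take $x>w$. Optional stopping gives
$$E_x[h(U(t));\,T_w>t]=e^{-\lambda_wt}h(x).\tag{1}$$

(i) We have $(\varphi h')'=-\nu(w)\varphi h<0$ and $\varphi h'\to0$ at infinity, so $h$ increases on $(w,\infty)$. Extend it by zero to the left. Given $U(0)$, the process is Gaussian with nonnegative covariances, so increasing functionals of it are nonnegatively correlated (Pitt, 1982). The left side of (1) is therefore at least $q_t(x)E_xh(U(t))$, which is at least $cq_t(x)$ for $t\ge1$. The case $t<1$ is trivial.

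(ii) By reversibility, $P(T_w>t,\,U(t)\in dx)=q_t(x)\varphi(x)\,dx$. Integrating (1) against $\varphi$ gives
$$\int_w^\infty hq_t\varphi=e^{-\lambda_wt}\int_w^\infty h\varphi.$$
By (i), the range beyond a large constant $x_0$ contributes at most half of the left side. Since $q_t$ increases on $(w,\infty)$, we get $q_t(x)\ge e^{-\lambda_wt}/2$ for $x\ge x_0$. Now integrate over $x>\max(b,x_0)$.

(iii) Let $Y=\max_{[u,u+2]}|U|$. Condition on the path over $[u,u+2]$, and apply (i) to the reversed past and to the future. The probability is at most $Ce^{-\lambda_wt}E[(1+Y)^C;Y>b]$. Gaussian concentration gives $P(Y>v)\le e^{-v^2/2+Cv}$ for $v\ge1$, and the claim follows. ∎

From now on Assumption S is in force; pure noise is the case $s=0$, $\rho=1$. Let $\mathbf S_k$ be the first $k$ selected variables, $m_k=n-k$, and $\tau_k=-\log(1-R^2(\mathbf S_k))$. Let $\delta_k$ be the squared partial correlation of the next selected variable, so that $\tau_{k+1}-\tau_k=-\log(1-\delta_k)$. Let $Z_{j,k}$ be the statistic of $x_j$ given $\mathbf S_k$, whether or not it is computed. Put $\Delta=n^{-1/10}$ and $\varepsilon=n^{-1/30}$.

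The spherical cap bound $P(|Z|>v)\le2e^{-v^2/2}$, applied with $v^2=5\log p$ to $ps$ tests, shows that whp the first $s$ selections are the signal variables. We may therefore force these selections.

**Lemma 6.** *There are $\eta\in(0,1/10)$ and a coupling of the statistics with independent stationary OU processes $U_1,\dots,U_p$, for which the $\tau_k$ are stopping times, such that whp:*

*(i) $|U_j(t)|\le n^\eta/2$ for all $j$ and all $t\le n$.*

*(ii) Whenever $m_k\ge n^{1-\eta}$, we have $\delta_k\le\Delta$, and $|Z_{j,k}-U_j(t)|\le\varepsilon$ for all unselected $x_j$ and all $t\ge0$ with $|t-\tau_k|\le5\Delta$.*

**Proof.** *Initial steps.* Let $u_k$ be the normalized residual of $y$ given $\mathbf S_k$. For $k,l\le s$ we have $\langle u_k,u_l\rangle=e^{-|\tau_k-\tau_l|/2}$. We can therefore take $U_j(\tau_k)=\langle x_j,u_k\rangle$ for $k\le s$. Concentration of $\chi^2$ variables gives $|Z_{j,k}-U_j(\tau_k)|\le n^{-1/3}$ for all $j$ and $k\le s$, whp.

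*An exact recursion.* For $k\ge s$, let $V_k$ be the orthogonal complement of $y$ and the variables in $\mathbf S_k$. Write $m=m_k$ and $\delta=\delta_k$. The normalized residual of an unselected $x_j$ is $r_ju_k+\sqrt{1-r_j^2}\,v_j$, with $v_j$ a unit vector in $V_k$. We claim that, given everything revealed so far, the $v_j$ are independent and uniform. For $k=s$, with only the statistics revealed, this is rotational invariance.

Let $*$ denote the next selected variable, signed so that $r_*=\sqrt\delta$. Reveal $v_*$ and the numbers $\xi_j=-\langle v_j,v_*\rangle$. The $\xi_j$ are independent, each distributed as a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The remaining directions are independent and uniform in $V_{k+1}=V_k\cap v_*^\perp$. Since $u_{k+1}=\sqrt{1-\delta}\,u_k-\sqrt\delta\,v_*$, the new partial correlations are
$$r_j'=\frac{\sqrt{1-\delta}\,r_j+\sqrt{\delta(1-r_j^2)}\,\xi_j}{\sqrt{1-g_j^2}},\qquad g_j=\sqrt\delta\,r_j-\sqrt{(1-\delta)(1-r_j^2)}\,\xi_j.\tag{2}$$
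They depend only on revealed quantities, so the claim follows by induction.

*The coupling.* The time $\tau_{k+1}$ is known at step $k$. Hence the variables
$$G_j=\big(U_j(\tau_{k+1})-\sqrt{1-\delta}\,U_j(\tau_k)\big)/\sqrt\delta$$
are conditionally independent standard normals. We drive (2) with $\xi_j=G_j/(G_j^2+\chi_j^2)^{1/2}$, using fresh $\chi^2_{m-2}$ variables independent of the OU processes. This gives the statistics their correct joint law.

Put $B=n^\eta$, and stop when $m<n/B$ or some $|Z_{j,k}|>B$. Except with probability $e^{-cB^2}$ for each pair $(j,k)$, we have $|G_j|\le B$ and $|\chi_j^2-m|\le B\sqrt m$. Before stopping, $\delta$ and $r_j^2$ are at most $B^3/n$. Expanding (2) gives
$$Z_{j,k+1}=\sqrt{1-\delta}\,Z_{j,k}+\sqrt\delta\,G_j+\zeta_{j,k}+O(B^Cn^{-3/2}),$$
$$\zeta_{j,k}=\sqrt\delta\,(\sqrt m\,\xi_j-G_j)+\tfrac12Z_{j,k}\Big(\xi_j^2-\frac1{m-1}\Big),$$
where $C$ is absolute.

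The term $\zeta_{j,k}$ has conditional mean zero, and is $O(B^C/n)$ outside the exceptional event. By truncation and Azuma's inequality, all its partial sums over $k$ are $O(B^{C+1}n^{-1/2})$, for all $j$, whp. The union bound is valid because $\log p=n^{o(1)}$.

At each step the difference $Z_{j,k}-U_j(\tau_k)$ is multiplied by $\sqrt{1-\delta_k}\le1$, and these errors are added. Summation by parts bounds it by $2n^{-1/3}$ if $\eta$ is small, up to and including the stopping step.

Finally, Gaussian tail bounds give (i). They also show that whp every $U_j$ oscillates by at most $\varepsilon/2$ on subintervals of $[0,n]$ of length $5\Delta$. Since $\tau_k\le2n\Delta$, no statistic exceeds $B$, and (ii) follows. ∎

We use two conventions. First, we round each $\tau_k$ up to a multiple of $1/n$. The rounded times are stopping times with gaps at most $3\Delta$, and Lemma 6(ii) holds within $4\Delta$ of them.

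Second, for any fixed family of $n^{O(1)}$ sets $\mathcal A$ of paths, Chernoff's inequality gives, whp and simultaneously,
$$\tfrac12pP(U\in\mathcal A)-\sqrt n\ \le\ \#\{j:U_j\in\mathcal A\}\ \le\ 2pP(U\in\mathcal A)+\sqrt n.\tag{3}$$
We may thus use (3) for events that depend on a bounded number of random rounded times and degrees of freedom.

For a run starting at time $\sigma$, define
$$\mathbf A^\pm(t)=\{j:|U_j|>z\mp2\varepsilon\text{ throughout }[\sigma,\sigma+t]\}.$$
Let $\mathbf R_k$ be the candidates of this run that pass the test given $\mathbf S_k$. If $k\ge s$, $m_k\ge n^{1-\eta}$ and $\tau_k=\sigma+t$, Lemma 6 gives
$$\mathbf A^-(t)\setminus\mathbf S_k\ \subseteq\ \mathbf R_k\ \subseteq\ \mathbf A^+(t).\tag{4}$$
For $t=O(\log p)$ we have $\lambda_{z\pm2\varepsilon}\,t=\lambda t+o(1)$, so Lemma 5 applies to both sets with rate $\lambda$.

**Lemma 7.** *Fix $A\ge1$ and one of the runs. Let $t_0=\log(1/\rho)$ for the first run and $t_0=0$ otherwise. Let $m^\circ$ be the degrees of freedom before the run selects any noise variable, and let $L_0=\log(pe^{-\lambda t_0}/m^\circ)$. Suppose that whp $m^\circ\ge nL^{-A}$ and $L_0\ge L/A$. Then whp the run ends with $m\asymp m^\circ L^{-1/\nu}$ degrees of freedom, having multiplied the RSS by $\asymp(m/p)^{2/\nu}$. The constants may depend on $A$.*

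**Proof.** Note that $L_0\le2L$. Let $\ell_*$ be a large constant. For $\ell=L_0,L_0-1,\dots$, down to the value in $[\ell_*,\ell_*+1)$, define $M(\ell)$, $t(\ell)$ and $b_\pm(\ell)$ by
$$M(\ell)=m^\circ(\ell/L_0)^{1/\nu},\qquad pe^{-\lambda t(\ell)}=M(\ell)e^\ell,\qquad \tfrac12b_\pm(\ell)^2=\ell\pm\ell^{3/4}.$$
Then $t(L_0)=t_0$ and $M(\ell)=n^{1-o(1)}$. **Window** $\ell$ is the time interval $[\sigma+t(\ell),\,\sigma+t(\ell-1))$. Its length is $1/\lambda+O(1/\ell)$ and is at most 2. Let $m(\ell)$ be the degrees of freedom at its first iteration.

We show by downward induction on $\ell$ that:

- the run reaches window $\ell$;
- $M(\ell)/2\le m(\ell)\le2M(\ell)$;
- every selection in an earlier window $\ell'$ had $|Z|\ge b_-(\ell')$.

This is clear for $\ell=L_0$. Assume it down to $\ell$, and write $M=M(\ell)$ and $b_\pm=b_\pm(\ell)$.

*Step 1: large statistics are always available.* Consider an iteration in window $\ell$, at time $\sigma+t$, with $m_k\ge M/4$. By Lemma 5(ii) and (3), at least $M\exp(\ell^{3/4}/2)$ members of $\mathbf A^-(t)$ have $|U_j(\sigma+t)|>b_-+1$. We bound the number of members of $\mathbf A^-(t)$ that are already selected.

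If $\ell>L_0/3$, this number is at most $n\le C\ell^AM$. If $\ell\le L_0/3$, we cover them by three groups.

1. Variables selected in windows $\ell'\le2\ell$. By induction there are at most $4M$.

2. Variables whose $|U_j|$ exceeded $b_-(\ell')-1$ in some window $\ell'>2\ell$. These include all variables selected in such windows. By Lemma 5(iii) and (3), their number is at most
$$2Me^\ell\sum_{\ell'>2\ell}\exp\big(-\ell'+\ell'^{3/4}+C\sqrt{\ell'}\big)+\sqrt n\le M.$$

3. Variables selected in earlier runs and not in group 2. If there are any, then $t_0=0$ and they satisfy $|U_j(\sigma)|\le\sqrt{2L_0}$. The set of previously selected variables satisfying this bound is known at time $\sigma$. By the strong Markov property and Lemma 5(i), its members lie in $\mathbf A^-(t(\ell))$ independently, each with probability at most $L^Ce^{-\lambda t(\ell)}$. By Chernoff's inequality, whp for all $\ell$ their number is at most
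$$2nL^Ce^{-\lambda t(\ell)}+\sqrt n=2L^Ce^{\ell-L}M+\sqrt n\le M.$$

If $\ell_*$ is large, (4) leaves more than $2M$ candidates with $|Z|\ge b_-$ in either case. The run therefore continues, and $\delta_k\ge b_-^2/m_k$.

The $\delta_k$ in a window sum to at most 3, so there are at most $3m(\ell)/b_-^2$ such iterations. The condition $m_k\ge M/4$ thus persists, and the run reaches the next window.

*Step 2: much larger statistics contribute little.* Let $Y_j$ be the maximum of $|U_j|$ over the window. Apply Lemma 5(iii) and (3) at the levels $b_+-1,b_+,b_++1,\dots$, up to $n^\eta$. This gives
$$\sum_{j\in\mathbf A^+(t(\ell))}\big((Y_j+1)^2-b_+^2\big)_+\le CMe^{-\ell^{3/4}+C\sqrt\ell}+n^{3/4}\le M/\ell.$$
Each variable is selected at most once. For any set of iterations in the window, we conclude that
$$b_-^2\sum\frac1{m_k}\ \le\ \sum\delta_k\ \le\ b_+^2\sum\frac1{m_k}+\frac4\ell.\tag{5}$$
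Over the whole window, $\sum\delta_k=1/\lambda+O(1/\ell)$. Hence
$$\log\frac{m(\ell)}{m(\ell-1)}=\frac1{\nu\ell}+O(\ell^{-5/4})=\log\frac{M(\ell)}{M(\ell-1)}+O(\ell^{-5/4}).$$
The accumulated error is $O(\ell_*^{-1/4})$, which is below $\log2$ for large $\ell_*$. This completes the induction.

*Step 3: the end of the run.* Let $t_*$ and $M_*$ be the last values of $t(\ell)$ and $M(\ell)$. Then $pe^{-\lambda t_*}\asymp M_*\asymp m^\circ L^{-1/\nu}$.

Every selection has $\delta_k>1/m_k$, so $\mathrm{RSS}(\mathbf S_k)/m_k$ decreases. For fixed $D$, it follows that $m_k\ge M_*e^{-D}/4$ up to and including the first iteration after time $\sigma+t_*+D$. If that iteration exists, (3) and (4) give $|\mathbf R_k|\le CM_*e^{-\lambda D}+\sqrt n$. Since $\lambda>1$, this is at most $m_k/2$ for a large constant $D$. The run therefore ends with $\asymp M_*$ degrees of freedom.

For $0\le i<L$, the variables selected in the unit interval starting at $\sigma+t_*+i$ belong to $\mathbf A^+(t_*+i)$. As in Step 2, their squared statistics sum to at most $CM_*e^{-\lambda i}+n^{3/4}$. Summing over $i$ and dividing by $m_k\ge cM_*$ gives $\sum\delta_k\le C$. The run thus lasts for time $t_*+O(1)$, and multiplies the RSS by $\asymp e^{-t_*}\asymp(M_*/p)^{2/\nu}$. ∎

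### Proof of Theorem 1

Apply Lemma 7 to the runs in turn, with $A=K+1$. Run $i$ ends with $\asymp nL^{-i/\nu}$ degrees of freedom and multiplies the RSS by $\asymp(nL^{-i/\nu}/p)^{2/\nu}$. Multiplying over $i=1,\dots,K+1$ gives the estimates.

FBS and FBED$^\infty$ can stop at a set of size at most $n-2$ only if every other variable is insignificant given that set. For a fixed set, this has probability at most $(1-\alpha)^{p-n}$. There are at most $(ep/n)^n=e^{o(p)}$ such sets. ∎

### Proof of Theorem 2

The idea is that the variables selected late cannot make up for the removal of many variables selected early.

Let $a$ be a large constant. Until $a$ is fixed, constants $C$ in exponents do not depend on it. In the last run, take the first iteration $k$ of the window with $a\log L\le\ell<a\log L+1$. Put $\mathbf E=\mathbf S_k$, $\mathbf R=\mathbf R_k$ and $\mu=m_k$. The proof of Lemma 7 shows that whp
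$$\mu\asymp(a\log L)^{1/\nu}(n-|\mathbf F|),\qquad \mu\le|\mathbf R|\le L^{a+1}\mu,\qquad \frac{\mathrm{RSS}(\mathbf F)}{\mathrm{RSS}(\mathbf E)}\le CL^{-2a/\nu}.\tag{6}$$
Also $\mu\ge nL^{-K-1}$, and $\mathbf F\setminus\mathbf E$ is a subset of $\mathbf R$ of size at most $\mu$. We show that fewer than $d=\lceil(2\nu+2)\mu\rceil$ members of $\mathbf E$ are removed.

*Step 1: a geometric consequence.* A removal that raises the degrees of freedom from $m-1$ to $m$ multiplies the RSS by at most
$$(1-z_m^2/m)^{-1}\le\big(m/(m-1)\big)^C.\tag{7}$$
The whole backward phase thus multiplies it by at most $L^C$.

Suppose that $d$ members of $\mathbf E$ are removed, and let $\mathbf Q$ be the first $d$. Choose $\mathbf J\subseteq\mathbf R$ of size $\mu$ containing $\mathbf F\setminus\mathbf E$. Then
$$\mathrm{RSS}\big((\mathbf E\setminus\mathbf Q)\cup\mathbf J\big)\le\theta^2\,\mathrm{RSS}(\mathbf E\setminus\mathbf Q),\qquad\theta=L^{C-a/\nu}<1/2.$$

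Let $X_{\mathbf J}$ be the matrix with columns in $\mathbf J$. Let $\Pi$ be the orthogonal projection onto the complement of $y$ and $\mathbf E\setminus\mathbf Q$; its rank is at least $d$. If $\tilde y$ is the residual of $y$ given $\mathbf E\setminus\mathbf Q$, the fitted coefficients $\hat\beta$ of $\mathbf J$ satisfy
$$\|\Pi X_{\mathbf J}\hat\beta\|\le\theta\|\tilde y\|,\qquad \|X_{\mathbf J}\hat\beta\|\ge\|\tilde y\|/2.$$
Whp $\|X_{\mathbf J}\|\le2\sqrt{nL}$ for all sets $\mathbf J$ of size at most $n$, by the Gaussian bound $P(\|X_{\mathbf J}\|>2\sqrt n+v)\le e^{-v^2/2}$ and a union bound.

Fix a $\theta$-net of the unit sphere of $\mathbb R^\mu$ with at most $(3/\theta)^\mu$ points. Approximating $\hat\beta/\|\hat\beta\|$, we find a net point $\beta$ with
$$\|\Pi X_{\mathbf J}\beta\|\le6\theta\sqrt{nL}.\tag{8}$$

*Step 2: the law of the candidates.* Fix a deterministic $k$ with $\mu=n-k\ge nL^{-K-1}$; we will sum over $k$. Here $\mathbf R$ refers to the run that makes the $k$th selection.

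Variables that are not selected do not influence the algorithm. Thus $\mathbf S_k=\mathbf E$ holds exactly when two conditions hold. First, the forward phase applied to $\mathbf E$ alone selects all of it. Second, every other column lies in the set $\Omega_0$ of columns that, if added alone to $\mathbf E$, would not be among the first $k$ selections. Membership in $\mathbf R$ corresponds to a subset $\Omega\subseteq\Omega_0$. Both sets depend only on $y$ and $X_{\mathbf E}$.

Let $\gamma$ be the standard Gaussian measure. Given $\mathbf E$ and $X_{\mathbf E}$, the other columns are therefore independent with law $\gamma(\cdot\mid\Omega_0)$. Given also $\mathbf R$, the columns in $\mathbf R$ are independent with law $\gamma(\cdot\mid\Omega)$.

The event $\gamma(\Omega_0)<1/2$ has probability at most $\binom pk2^{-(p-k)}\le e^{-p/2}$. If $\gamma(\Omega_0)\ge1/2$ and $\gamma(\Omega)<e^{-2L}$, then $|\mathbf R|$ is binomial with mean at most $2ne^{-L}=o(\mu)$. In that case $|\mathbf R|\ge\mu$ has probability at most $e^{-\mu}$. By (6), we may assume that $\gamma(\Omega)\ge e^{-2L}$.

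*Step 3: a union bound.* Condition on $\mathbf E$, $X_{\mathbf E}$ and $\mathbf R$, and fix $\mathbf Q$, $\mathbf J$ and $\beta$. The $\lceil\mu/L\rceil$ largest squared coordinates of $\beta$ sum to at least $1/L$. Condition further on all columns except the corresponding ones.

The joint law of these remaining columns has density at most $e^{2L\lceil\mu/L\rceil}\le e^{4\mu}$ relative to independent Gaussians. For independent Gaussians, $\Pi X_{\mathbf J}\beta$ would be an isotropic normal vector in the range of $\Pi$, with variance at least $1/L$. Project it onto $d$ dimensions and multiply its maximal density by the volume of the ball. The probability of (8) is then at most
$$e^{4\mu}\big(36e\,\theta^2nL^2/d\big)^{d/2}\le L^{(C-a/\nu)d}.$$

There are at most $(en/d)^d\le L^{Cd}$ choices of $\mathbf Q$, at most $(eL^{a+1})^\mu$ of $\mathbf J$, and at most $(3L^{a/\nu})^\mu$ of $\beta$. Since $(1+1/\nu)\mu\le d/(2\nu)$, the total probability is at most $L^{(C-a/(2\nu))d}$. For large $a$ this tends to zero, even after summing over $k$.

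Whp the backward phase therefore removes at most $d+\mu$ variables. The theorem follows from (6), (7) and Theorem 1. ∎

### Proof of Theorem 3

A backward phase uses at most $n^2=o(np/L)$ tests. The claim for FBS then follows from Theorem 1.

A run uses $\sum_k|\mathbf R_k|+O(p)$ tests. In the proof of Lemma 7, window $\ell$ has $O(M(\ell)/\ell)$ iterations, each with $O(M(\ell)e^\ell)$ candidates. The part treated in Step 3 uses $O(n^2)$ tests. For fixed $a\ge0$, the windows with $\ell\le L_0-a$ therefore use at most $Ce^{-a}m^\circ p/L$ tests. In particular, all runs after the first use $o(np/L)$ tests, because they have $m^\circ=o(n)$.

In the first run, $m_k\sim n$ and $\ell\sim L$ at bounded times. By (5), a fixed time interval $I$ contains $(|I|+o(1))\,n/(2L)$ iterations. By the law of large numbers, $|\mathbf A^\pm(t)|/p\to P(T_z>t)$ for each fixed $t$. These sets decrease with $t$. Using (4), Riemann sums and the preceding tail bound, the number of tests is
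$$(1+o(1))\frac{np}{2L}\int_0^\infty P(T_z>t)\,dt=(1+o(1))\frac{np}{2L}\,E\,T_z.$$

For $x>z$, the function $f(x)=E_xT_z$ solves $f''-xf'=-2$ with $f(z)=0$. It grows at most polynomially by Lemma 5(i), so $f'=2\bar\Phi/\varphi$. Integration by parts gives
$$E\,T_z=2\int_z^\infty f\varphi=4\int_z^\infty\bar\Phi^2/\varphi=2\kappa.\qquad∎$$

### Proof of Theorem 4

In the first run $\sigma=0$ and $N=pe^{-\lambda t_0}$.

(a) Let $t=\min(t_0,2\log p)$. By Lemma 5(i), $E|\mathbf A^+(t)|\le C\max(N,1/p)\to0$. By (4), whp no candidate remains after the signal variables.

(b) By Lemma 5, $|\mathbf A^+(t_0)|$ and $|\mathbf A^-(t_0+1)|$ are binomial with means $\asymp N$. Both are therefore $\asymp N$ whp. The first bounds the number of false selections from above, and so $m_k\ge n/4$ throughout the run.

The $\delta_k$ at times in $[t_0,t_0+1]$ sum to at most
$$\frac4n\sum_{j\in\mathbf A^+(t_0)}\Big(1+\max_{[t_0,t_0+1]}|U_j|\Big)^2.$$
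By Lemma 5(iii), this has expectation $O(N/n)\to0$. Whp the run thus ends before time $t_0+1$. At its last iteration $\mathbf R_k$ is empty, so by (4) all of $\mathbf A^-(t_0+1)$ has been selected.

(c) Apply Lemma 7 with $m^\circ=n-s\ge n/2$ and $L_0\ge\log(N/n)\ge cL$.

Finally, in cases (a) and (b) the second run has $m^\circ\ge n/4$ and $t_0=0$. Lemma 7 gives the last claim. ∎
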